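\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\DD}{{\mathcal D}}
\newcommand{\m}{{\mathcal M}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\1}{\mathbf 1}
\newcommand{\bP}{\bar\Phi}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}{Corollary}[thm]

\title{Sharp Gaussian Differential Privacy on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Chang, Liu, Ding, Kong and Jiang showed that the Riemannian Gaussian mechanism satisfies $\mu$-Gaussian Differential Privacy (GDP), for an unspecified $\mu$, whenever the Ricci curvature is bounded below. We prove the sharp quantitative form of this theorem. In dimension $n\ge2$ with $\Ric\ge(n-1)K$, sensitivity $\Delta$ and rate $\sigma$, one can take $\mu=\sqrt{\pi/2}\,m\Delta/\sigma^2$, where $m$ is the mean error of the mechanism in the model space of curvature $K$. The coefficient of $\Delta$ is the smallest possible for every $n$, $K$ and $\sigma$. A second bound improves on this for larger budgets, and for $K\le0$ it is optimal up to a universal constant for all values of the parameters. In particular, the Euclidean budget $\Delta/\sigma$ can be too small by a factor of about $\sqrt{\pi n/2}$, even in positive curvature. We also find the optimal coefficient on each sphere, projective space and hyperbolic space. On spheres it is strictly smaller than the previously known $1/\sigma$. All of these budgets are computed from one-dimensional integrals.
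\end{abstract}

\section{Introduction}

Directions, shapes, subspaces and covariance matrices are points of curved spaces, and so are the statistics that summarize them. When such data describe individuals, a summary has to be randomized before it is published. Differential privacy \citep{dwork2006} measures the protection that the randomization gives. Gaussian Differential Privacy (GDP) \citep{dong2022} expresses this protection by one number, the budget $\mu$.

In Euclidean space, Gaussian noise of scale $\sigma$ added to a summary of sensitivity $\Delta$ has budget $\Delta/\sigma$. On a manifold, the direct analogue draws the output from the density proportional to $\exp\{-d(y,\eta)^2/(2\sigma^2)\}$, where $\eta$ is the confidential summary. To use this mechanism one has to know its budget. This paper determines how large the budget can be under a lower bound on the Ricci curvature.

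\paragraph{Related Work}
\citet{reimherr2021} introduced the Laplace mechanism on general manifolds. Our starting point is the work of \citet{jiang2023}. Their Theorem 3.1 states that the Riemannian Gaussian mechanism is $\mu$-GDP for some $\mu$ if the Ricci curvature is bounded below. They characterize $\mu$ implicitly, compute it on the circle, and estimate it by Monte Carlo in constant curvature. The closest later result is Theorem 1 of \citet{jiang2026inference}, which gives the calibration $\mu=\Delta/\sigma$ for Fr\'echet means on \emph{homogeneous} manifolds of \emph{positive} curvature. We know of no earlier explicit budget under a Ricci bound alone.

Other work changes the mechanism. \citet{jiang2026wrapped} obtain GDP on Hadamard manifolds by adding noise in a fixed tangent space. \citet{chang2026} obtain dimension-free R\'enyi privacy for the heat kernel under a Ricci bound. On convex Euclidean domains, \citet{gopi2022} prove GDP for strongly log-concave densities. Their hypothesis is not available here, because the squared distance need not be convex.

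Our proofs borrow three classical ideas. The first is to bound the derivative of $\Phi^{-1}$ of a probability, as \citet{bakry1996} and \citet{bakry2015} do for diffusion semigroups. The second is the crossing criterion of \citet{karlin1963}. The third, which goes back to Alexandrov, is to view a doubled convex body as a limit of convex hypersurfaces. Volume comparison was brought to this problem by \citet{jiang2023}.

\paragraph{Motivations}
An existence statement does not tell a data curator how to choose $\sigma$, and a Monte Carlo estimate without an error bound does not certify privacy. It is also natural to ask whether the dimension-free guarantees just mentioned extend to the Riemannian Gaussian on all manifolds of nonnegative curvature. We show that they do not.

\paragraph{Main Contributions}
Under the hypothesis of \citet{jiang2023}, and with no further assumption, Theorem \ref{thm_main} gives an explicit budget and an error bound. Theorem \ref{thm_sharp} shows that the coefficient of $\Delta$ in this budget is exactly optimal for every dimension, curvature bound and rate. For $K\le0$ it also determines the worst-case budget up to a universal constant at every sensitivity. Theorem \ref{thm_rank1} gives the optimal coefficient on each symmetric space of rank one. It improves on $\Delta/\sigma$ for spheres and projective spaces, and it covers hyperbolic spaces, where $\Delta/\sigma$ is not a valid budget.

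\section{Notation and Background}

We collect the facts needed from geometry and from privacy. References are \citet[Chapter III]{chavel2006} and \citet{dong2022}. Throughout, $N$ is a standard normal variable with density $\phi$ and distribution function $\Phi$, and $\bP=1-\Phi$. The norm of a standard normal vector in $\R^n$ is denoted by $\chi_n$, and
\[
b_n:=\E\chi_n=\sqrt2\,\frac{\Gamma((n+1)/2)}{\Gamma(n/2)}\in[\sqrt{n-1},\sqrt n\,].
\]

\subsection{Riemannian Geometry}

Manifolds are smooth, connected, complete, without boundary, and of dimension $n\ge2$. We write $d$ for the distance and $\nu$ for the volume measure. The inverse exponential map $\log_\eta$ is defined off the cut locus of $\eta$, which is a $\nu$-null set.

Let $X_K^n$ be the simply connected space of constant curvature $K$. Let $\sn_K(r)$ equal $\sin(\sqrt Kr)/\sqrt K$, $r$, or $\sinh(\sqrt{-K}r)/\sqrt{-K}$ according as $K>0$, $K=0$ or $K<0$. Put $D_K=\pi/\sqrt K$ if $K>0$, and $D_K=\infty$ otherwise.

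In polar coordinates $y=\exp_\eta(r\theta)$, write $d\nu=J(r,\theta)\,dr\,d\theta$, with $J=0$ beyond the cut time. We use Bishop's comparison theorem in its pointwise form. If $\Ric\ge(n-1)K$, then all cut times are at most $D_K$, and for each $\theta$,
\begin{equation}\label{eq_bishop}
r\mapsto J(r,\theta)/\sn_K(r)^{n-1}\quad\text{is nonincreasing and at most $1$ on }(0,D_K).
\end{equation}

\subsection{Differential Privacy}

Datasets $\DD\simeq\DD'$ are neighbors if they differ in one record. An $\m$-valued summary $f$ has \textbf{global sensitivity} $\Delta$ if $d(f(\DD),f(\DD'))\le\Delta$ for all neighbors.

\begin{definition}[\citealp{dong2022,jiang2023}]\label{def_gdp}
A mechanism is \textbf{$\mu$-GDP} if its output laws $P,P'$ on any two neighbors satisfy, for all Borel sets $A$ and all $\varepsilon\ge0$,
\[
P(A)-e^\varepsilon P'(A)\le\delta_\mu(\varepsilon):=\Phi\Big(-\frac\varepsilon\mu+\frac\mu2\Big)-e^\varepsilon\Phi\Big(-\frac\varepsilon\mu-\frac\mu2\Big).
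\]
\end{definition}

For mutually absolutely continuous laws, set
\[
\mu(P,P')=\sup_{A:\,0<P(A)<1}\big|\Phi^{-1}(P(A))-\Phi^{-1}(P'(A))\big|.
\]
A mechanism with such output laws is $\mu$-GDP if and only if $\mu(P,P')\le\mu$ for all neighbors. Sufficiency follows from $\delta_\mu(\varepsilon)=\max_z\{\Phi(z+\mu)-e^\varepsilon\Phi(z)\}$. Necessity follows from the equivalent testing form of GDP in \citet{dong2022}, by which a test of level $\alpha$ has power at most $\Phi(\Phi^{-1}(\alpha)+\mu)$.

We also use the increasing function
\[
\rho(x)=2\,\Phi^{-1}\Big(\frac{e^x}{1+e^x}\Big),\qquad x\ge0,
\]
which converts pure $x$-DP into GDP \citep{liu2022}. It satisfies $\rho(x)\sim\sqrt{\pi/2}\,x$ as $x\to0$ and $\rho(x)\sim\sqrt{8x}$ as $x\to\infty$. Hence $\rho(x)\asymp\min\{x,\sqrt x\}$, where $\asymp$ means that the ratio lies between two positive universal constants.

\section{Sharp Gaussian Differential Privacy on General Riemannian Manifolds}

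We first define the mechanism and the quantity that governs its privacy.

\begin{definition}[\citealp{jiang2023}]
The \textbf{Riemannian Gaussian distribution} $P_\eta$ with footprint $\eta\in\m$ and rate $\sigma>0$ has $\nu$-density proportional to $\exp\{-d(y,\eta)^2/(2\sigma^2)\}$. The \textbf{Riemannian Gaussian mechanism} releases $Y\sim P_{f(\DD)}$.
\end{definition}

Under a Ricci lower bound, the normalizing constant is finite by \eqref{eq_bishop}. In general it depends on $\eta$.

\begin{definition}
The \textbf{model radius} $R$ is the random variable with density proportional to $\sn_K(r)^{n-1}e^{-r^2/(2\sigma^2)}$ on $(0,D_K)$. Its mean is
\begin{equation}\label{eq_m}
m=m(n,K,\sigma)=\frac{\int_0^{D_K}r\,\sn_K(r)^{n-1}e^{-r^2/(2\sigma^2)}\,dr}{\int_0^{D_K}\sn_K(r)^{n-1}e^{-r^2/(2\sigma^2)}\,dr}.
\end{equation}
\end{definition}

Thus $m$ is the mean error of the mechanism on $X_K^n$. It equals $\sigma b_n$ for $K=0$. We check in Appendix \ref{app_prelim} that
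\begin{equation}\label{eq_mbounds}
m<\sigma b_n\quad\text{if }K>0,\qquad \sigma b_n<m\le\sigma\sqrt n+(n-1)\kappa\sigma^2\quad\text{if }K=-\kappa^2,\ \kappa>0.
\end{equation}

\begin{thm}[Riemannian Gaussian Mechanism]\label{thm_main}
Let $\m$ be an $n$-dimensional Riemannian manifold with $\Ric\ge(n-1)K$, and let $f$ be an $\m$-valued summary with global sensitivity $\Delta>0$. Put $\beta=m\Delta/\sigma^2$. The Riemannian Gaussian mechanism with rate $\sigma$ is $\bar\mu$-GDP, where
\begin{equation}\label{eq_main}
\bar\mu=\min\Big\{\sqrt{\frac\pi2}\;\beta,\ \ \rho(\beta)+\frac\Delta\sigma\Big\}.
\end{equation}
Its output satisfies $\E\,d(Y,f(\DD))\le m$.
\end{thm}

\begin{proof}
The proof is in Appendix \ref{app_main}.
\end{proof}

The theorem needs no symmetry, no upper curvature bound and no bound on the injectivity radius. Taking $K=0$ gives a closed-form calibration.

\begin{coro}[Nonnegative Ricci Curvature]\label{cor_nonneg}
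If $\Ric\ge0$, the rate $\sigma=\sqrt{\pi/2}\,b_n\Delta/\mu$ gives $\mu$-GDP, with mean error at most $\sqrt{\pi/2}\,n\Delta/\mu$.
\end{coro}

To state the optimality of Theorem \ref{thm_main}, define
\[
\mu_*=\mu_*(n,K,\sigma,\Delta)=\sup\big\{\mu(P_\eta,P_{\eta'}):\ \dim\m=n,\ \Ric\ge(n-1)K,\ d(\eta,\eta')\le\Delta\big\}.
\]
A summary may take just the two values $\eta$ and $\eta'$. So $\mu_*$ is the smallest number that can replace $\bar\mu$ in Theorem \ref{thm_main}.

\begin{thm}[Optimality]\label{thm_sharp}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] For every $K\in\R$ and $\sigma>0$,
\[
\sup_{\Delta>0}\frac{\mu_*}{\Delta}=\lim_{\Delta\to0}\frac{\mu_*}{\Delta}=\sqrt{\frac\pi2}\,\frac m{\sigma^2}.
\]
\item[(ii)] Uniformly over all $n$, $K\le0$, $\sigma>0$ and $\Delta>0$,
\[
\mu_*\asymp\bar\mu\asymp\min\{\beta,\sqrt\beta\}+\frac\Delta\sigma.
\]
\item[(iii)] For $K=-\kappa^2$ with $\kappa>0$, and every $\Delta>0$,
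\[
\lim_{\sigma\to\infty}\mu_*=\lim_{\sigma\to\infty}\bar\mu=\rho\big((n-1)\kappa\Delta\big).
\]
\end{enumerate}
All three statements remain true if the supremum defining $\mu_*$ is restricted to manifolds with sectional curvature at least $K$.
\end{thm}

\begin{proof}
The proof is in Appendix \ref{app_sharp}.
\end{proof}

The examples for (i) approximate two copies of a narrow truncated cone, glued along their boundaries. From the center of the small end, the two copies are reached in nearly opposite directions. The noise is therefore close to $\pm Rv$ for a single unit vector $v$. Its whole length is informative about a shift along $v$, whereas Euclidean noise spreads its length over $n$ coordinates.

For fixed $K$ we have $m/\sigma\to b_n$ as $\sigma\to0$. By (i), the budget can thus exceed $\Delta/\sigma$ by a factor arbitrarily close to $\sqrt{\pi/2}\,b_n\sim\sqrt{\pi n/2}$, even in positive sectional curvature. So the calibration $\mu=\Delta/\sigma$ does not extend from the homogeneous manifolds of \citet{jiang2026inference} to all positively curved ones. Nor does the Riemannian Gaussian have a dimension-free guarantee like that of the heat kernel.

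\section{Numerical Approach}\label{sec_numerical}

Evaluating \eqref{eq_main} takes only the two integrals in \eqref{eq_m}. On the most symmetric manifolds, the same amount of computation gives a smaller budget.

The \textbf{symmetric spaces of rank one} are the spheres, the real, complex and quaternionic projective and hyperbolic spaces, and the Cayley projective and hyperbolic planes. Their polar volume density does not depend on the base point or on the direction. It equals
\begin{equation}\label{eq_J}
J(r)=\sn_K(r)^{n-1}\sn_K'(r)^q,\qquad 0<r<D:=\operatorname{diam}\m,
\end{equation}
where $K\ne0$ fixes the scale and $q=0,1,3,7$ in the real, complex, quaternionic and Cayley cases \citep[Chapter I]{helgason1984}. Here $D=D_K/2$ for projective spaces, and $D=D_K$ otherwise.

\begin{thm}[Riemannian Gaussian Mechanism in Rank One]\label{thm_rank1}
Let $\m$ be an $n$-dimensional symmetric space of rank one, and put
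\[
\tau=\frac1{b_n}\cdot\frac{\int_0^Dr\,J(r)e^{-r^2/(2\sigma^2)}\,dr}{\int_0^DJ(r)e^{-r^2/(2\sigma^2)}\,dr}.
\]
For a summary with global sensitivity $\Delta$, the Riemannian Gaussian mechanism with rate $\sigma$ is $(\tau\Delta/\sigma^2)$-GDP and has mean error $b_n\tau$. The coefficient is optimal on $\m$:
\[
\sup_{\eta\ne\eta'}\frac{\mu(P_\eta,P_{\eta'})}{d(\eta,\eta')}=\frac\tau{\sigma^2}.
\]
Moreover, $\tau<\sigma$ if $\m$ is compact, and $\tau>\sigma$ otherwise.
\end{thm}

\begin{proof}
The proof is in Appendix \ref{app_rank1}.
\end{proof}

On $X_K^n$ we have $\tau=m/b_n$. The worst-case coefficient under $\Ric\ge(n-1)K$ is therefore exactly $\sqrt{\pi/2}\,b_n$ times that of the model space, whatever the values of $K$ and $\sigma$.

\section{Examples}

The following evaluations are analytic. They apply to any summary of known sensitivity, such as the Fr\'echet mean \citep{reimherr2021}.

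\subsection{Sphere}

On the unit sphere $S^n$ we have $m\le\pi/2$, because $\sin^{n-1}r$ is symmetric about $\pi/2$ and the Gaussian factor is decreasing. The budget in Theorem \ref{thm_rank1} is thus at most
\[
\min\Big\{\frac\Delta\sigma,\ \frac{\pi\Delta}{2b_n\sigma^2}\Big\}.
\]
It is always below $\Delta/\sigma$, and the gain is unbounded as $\sigma\sqrt n$ grows. For example, take $S^2$ and $\sigma=3$, the largest rate in the sphere experiment of \citet{jiang2023}. Since $b_2=\sqrt{\pi/2}$, the budget is less than $0.14\Delta$, compared with $\Delta/\sigma=\Delta/3$.

\subsection{Hyperbolic Plane}

For $n=2$ and $K=-1$, completing the square in \eqref{eq_m} gives $m=\sigma^2/(2\Phi(\sigma)-1)$. The optimal budgets that are linear in $\Delta$ are therefore
\[
\sqrt{\frac2\pi}\;\frac{\Delta}{2\Phi(\sigma)-1}\qquad\text{and}\qquad\sqrt{\frac\pi2}\;\frac{\Delta}{2\Phi(\sigma)-1}.
\]
The first is for the hyperbolic plane, and the second is for the class of all surfaces with curvature at least $-1$.

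\section{Conclusions and Future Directions}

Under a Ricci lower bound, the privacy of the Riemannian Gaussian mechanism is controlled by its mean error in the model space. We found the optimal linear dependence on the sensitivity, both over all such manifolds and on each symmetric space of rank one.

Several questions remain. We have not found the exact value of $\mu_*$ at a fixed $\Delta$ and $\sigma$, and our matching bounds for all $\Delta$ assume $K\le0$. Likewise, Theorem \ref{thm_rank1} is exact as $\Delta\to0$ but is only an upper bound at a fixed $\Delta$. It would also be useful to find the optimal coefficient on symmetric spaces of higher rank, such as positive definite matrices, where Theorem \ref{thm_main} applies but does not exploit the symmetry.

\appendix
\section{Appendix}

\subsection{One-Dimensional Estimates}\label{app_prelim}

Write $U\cx V$ if $\E F(U)\le\E F(V)$ for all convex $F$. For integrable variables with equal means, it suffices to check the functions $F(x)=(x-t)_+$.

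We use the following crossing criterion \citep{karlin1963}. \emph{Suppose $U,V$ have equal finite means and densities $p_U,p_V$, and that $\{p_U>p_V\}$ is an interval. Then $U\cx V$.} Indeed, the function $t\mapsto\E(V-t)_+-\E(U-t)_+$ and its derivative vanish at $\pm\infty$. Its second derivative $p_V-p_U$ has signs $+,-,+$. So the function first increases and then decreases, and it is nonnegative.

\begin{lemma}\label{lem_cx}
\begin{enumerate}
\item[(a)] Let $U>0$ have finite mean and density proportional to $r^{k-1}h(r^2)$, where $h\ge0$ is log-concave on $(0,\infty)$. Then $U\cx(\E U/b_k)\chi_k$.
\item[(b)] With $c_0=\sqrt{2/\pi}$, we have $\E(R-c_0mz)_+\le2m\bP(z)$ for all $z\ge0$.
\item[(c)] $R\cx m+\sigma N$.
\item[(d)] Suppose $s>0$ and $\E(U-t)_+\le\E(a+sN-t)_+$ for all $t$. If an event $A$ has probability $u=\bP(z)$, then $\E[U\1_A]\le au+s\phi(z)$.
\end{enumerate}
\end{lemma}

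\begin{proof}
(a) The ratio of the two densities is a log-concave function of $r^2$, so it exceeds $1$ on an interval. The crossing criterion applies.

(b) Euler's product formulas give
\begin{equation}\label{eq_euler}
\frac{\sn_K(r)}r=\prod_{j\ge1}\Big(1-\frac{Kr^2}{\pi^2j^2}\Big),\qquad
\sn_K'(r)=\prod_{j\ge1}\Big(1-\frac{Kr^2}{\pi^2(j-1/2)^2}\Big).
\end{equation}
These functions are log-concave in $r^2$, for $r<D_K$ and $r<D_K/2$ respectively. So is $r^{n-2}$, because $n\ge2$. Hence (a) applies to $R$ with $k=2$. As $b_2=1/c_0$, it gives $R\cx c_0m\chi_2$. Therefore
\[
\E(R-c_0mz)_+\le c_0m\int_z^\infty e^{-t^2/2}\,dt=2m\bP(z).
\]

(c) The ratio of the densities is proportional to $\sn_K(r)^{n-1}e^{-mr/\sigma^2}\1_{(0,D_K)}(r)$. This is log-concave in $r$, since $(\log\sn_K)''=-1/\sn_K^2$. The crossing criterion applies again.

(d) Take $t=a+sz$. Then $\E[U\1_A]\le tu+\E(U-t)_+\le tu+s(\phi(z)-z\bP(z))=au+s\phi(z)$.
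\end{proof}

\begin{lemma}\label{lem_mills}
\begin{enumerate}
\item[(a)] For $z\ge0$, we have $(1+c_0z)\bP(z)\le\phi(z)/c_0$.
\item[(b)] The even function $g=2\Phi\bP/\phi$ is nonincreasing on $[0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\phi(z)/(c_0(1+c_0z))-\bP(z)$ vanishes at $0$ and at $\infty$. Its derivative is
\[
\frac{z\phi(z)}{c_0(1+c_0z)^2}\Big[(2c_0^2-1)-c_0(1-c_0^2)z\Big].
\]
As $1/2<c_0^2<1$, the derivative is first positive and then negative. So the function is nonnegative.

(b) We have $g'=-2k/\phi$, where $k=\phi\,(2\Phi-1)-z\Phi\bP$. Differentiation gives
\[
k'=2\phi^2-\Phi\bP,\qquad k''=\phi\,l,\qquad l:=2\Phi-1-4z\phi,\qquad l'=(4z^2-2)\phi.
\]
Since $l(0)=0$ and $l(\infty)=1$, the function $l$ is first negative and then positive. Since $k'(0)=1/\pi-1/4>0$ and $k'(\infty)=0$, it follows that $k'$ is first positive and then negative. Finally $k(0)=k(\infty)=0$, so $k\ge0$.
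\end{proof}

\begin{proof}[Proof of \eqref{eq_mbounds}]
The density of $R$ relative to that of $\sigma\chi_n$ is nonconstant. It is nonincreasing for $K>0$ and increasing for $K<0$. This gives the comparisons with $\sigma b_n$. For $K=-\kappa^2$, integration by parts and $x\coth x\le1+x$ give
\[
m^2\le\E R^2=\sigma^2\,\E\big[1+(n-1)\kappa R\coth(\kappa R)\big]\le n\sigma^2+(n-1)\kappa\sigma^2m.
\]
Solving this quadratic inequality gives the upper bound.
\end{proof}

\subsection{Theorem \ref{thm_main}}\label{app_main}

We move the footprint along a geodesic and track the probability of a fixed set. The varying normalizing constant then enters only through the centering in a covariance.

\begin{lemma}\label{lem_deriv}
Assume $\Ric\ge(n-1)K$. Let $\gamma$ be a unit-speed geodesic and $A$ a Borel set. Then $u(t)=P_{\gamma(t)}(A)$ is locally Lipschitz and differentiable, and
\[
u'(t)=\sigma^{-2}\Cov(\1_A(Y),W),\qquad W=\langle\log_{\gamma(t)}Y,\dot\gamma(t)\rangle,\quad Y\sim P_{\gamma(t)}.
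\]
\end{lemma}

\begin{proof}
Fix $t$ and put $r=d(\gamma(t),y)$. On $[t-1,t+1]$, the function $s\mapsto e^{-d(\gamma(s),y)^2/(2\sigma^2)}$ has Lipschitz constant at most $\sigma^{-2}(r+1)e^{-(r-1)_+^2/(2\sigma^2)}$. This bound is $\nu$-integrable by \eqref{eq_bishop}. If $y$ is outside the cut locus of $\gamma(t)$, the function has derivative $\sigma^{-2}\langle\log_{\gamma(t)}y,\dot\gamma(t)\rangle e^{-r^2/(2\sigma^2)}$ at $s=t$. By dominated convergence we may differentiate its integrals over $A$ and over $\m$. The quotient rule gives the formula.
\end{proof}

The next lemma is the main estimate. Its first bound uses volume comparison separately along each ray.

\begin{lemma}\label{lem_cov}
Assume $\Ric\ge(n-1)K$. Let $Y\sim P_\eta$, let $v\in T_\eta\m$ be a unit vector, and put $W=\langle\log_\eta Y,v\rangle$. If $P_\eta(A)=\bP(z)$ with $z\in\R$, then
\[
|\Cov(\1_A(Y),W)|\le\phi(z)\,\min\Big\{\sqrt{\frac\pi2}\,m,\ \ m\,g(z)+\sigma\Big\}.
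\]
\end{lemma}

\begin{proof}
Replacing $A$ by its complement, we may assume $z\ge0$, so that $u:=\bP(z)\le1/2$. Replacing $v$ by $-v$, we may assume that the covariance is nonnegative. We abbreviate $\1_A(Y)$ to $\1_A$.

Write $\log_\eta Y=r\Theta$ with $r\ge0$ and $\|\Theta\|=1$. By \eqref{eq_bishop}, the conditional law of $r$ given $\Theta=\theta$ has a nonincreasing density $w_\theta$ with respect to the law of $R$. We set $w_\theta=0$ on $[D_K,\infty)$. In particular,
\begin{equation}\label{eq_st}
\E[F(r)\mid\Theta]\le\E F(R)\quad\text{for every nondecreasing }F\ge0.
\end{equation}

\emph{First bound.} Put $\lambda=c_0mz\ge0$ and $\psi(x)=(x-\lambda)_+-ux$. We claim that
\begin{equation}\label{eq_ray}
\E[\psi(W)\mid\Theta=\theta]\le um\quad\text{for every }\theta.
\end{equation}
The function $h=\psi-um$ is convex, is negative at $0$, and tends to $+\infty$. So there is $x_0>0$ with $h\le0$ on $[0,x_0]$ and $h\ge0$ on $[x_0,\infty)$. Hence $w_\theta h\le w_\theta(x_0)h$ on $(0,\infty)$. By Lemma \ref{lem_cx}(b),
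\[
\E[h(r)\mid\Theta=\theta]=\E[w_\theta(R)h(R)]\le w_\theta(x_0)\big(\E(R-\lambda)_+-2um\big)\le0.
\]
That is, $\E[\psi(r)\mid\Theta=\theta]\le um$.

Given $\Theta=\theta$, we have $W=ar$ with $a=\langle\theta,v\rangle\in[-1,1]$. If $a\ge0$, convexity and $\psi(0)=0$ give $\psi(ar)\le a\psi(r)$, and \eqref{eq_ray} follows. If $a<0$, then $\psi(ar)=u|a|r$, and \eqref{eq_ray} follows from \eqref{eq_st}. This proves the claim.

Now $\1_AW\le(W-\lambda)_++\lambda\1_A$. By \eqref{eq_ray} and Lemma \ref{lem_mills}(a),
\[
\Cov(\1_A,W)=\E[\1_AW]-u\,\E W\le\E\psi(W)+\lambda u\le m(1+c_0z)\bP(z)\le\sqrt{\frac\pi2}\,m\,\phi(z).
\]

\emph{Second bound.} By \eqref{eq_st} and Lemma \ref{lem_cx}(c,d), we have $\E r\le m$ and $\E[r\1_A]\le um+\sigma\phi(z)$. Since $|W|\le r$ and $0\le1-2u\le1$,
\[
\Cov(\1_A,W)\le\E\big[|\1_A-u|\,r\big]=u\,\E r+(1-2u)\E[r\1_A]\le2u(1-u)m+\sigma\phi(z).
\]
The right side equals $\phi(z)(m\,g(z)+\sigma)$.
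\end{proof}

\subsubsection{Proof of Theorem \ref{thm_main}}

\begin{proof}
The error bound is \eqref{eq_st} with $F(r)=r$.

For privacy, let $\gamma:[0,L]\to\m$ be a unit-speed minimizing geodesic from $f(\DD)$ to $f(\DD')$, so that $L\le\Delta$. All the laws $P_\eta$ have the same null sets. Take $A$ with $0<P_{\gamma(0)}(A)<1$, and put $z(t)=\Phi^{-1}(P_{\gamma(t)}(A))$. We must show that $|z(L)-z(0)|\le\bar\mu$. Since $\phi$ and $g$ are even, Lemmas \ref{lem_deriv} and \ref{lem_cov} give
\[
|z'|\le\sqrt{\frac\pi2}\,\frac m{\sigma^2}\qquad\text{and}\qquad|z'|\le G(z):=\frac m{\sigma^2}\,g(z)+\frac1\sigma.
\]
The first inequality integrates to $|z(L)-z(0)|\le\sqrt{\pi/2}\,\beta$.

For the second, put $a=|z(L)-z(0)|/2$. By Lemma \ref{lem_mills}(b), $1/G$ is even and nondecreasing on $[0,\infty)$. Among intervals of length $2a$, its integral is therefore smallest on $[-a,a]$. Thus
\begin{equation}\label{eq_time}
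2\int_0^a\frac{dx}{G(x)}\le\Big|\int_{z(0)}^{z(L)}\frac{dx}{G(x)}\Big|\le\Delta.
\end{equation}
Let $y(t)=\rho(2mt/\sigma^2)/2$. Then $\Phi(y(t))=(1+e^{-2mt/\sigma^2})^{-1}$, so $y'=(m/\sigma^2)g(y)$. The function $\tilde y(t)=y(t)+t/\sigma$ satisfies $\tilde y(0)=0$ and $\tilde y'=G(y)\ge G(\tilde y)$ for $t\ge0$. Consequently $\int_0^{\tilde y(\Delta/2)}dx/G(x)\ge\Delta/2$. Comparing with \eqref{eq_time}, we obtain
\[
2a\le2\tilde y(\Delta/2)=\rho(\beta)+\Delta/\sigma.\qedhere
\]
\end{proof}

\subsection{Theorem \ref{thm_sharp}}\label{app_sharp}

Let $\TV(P,P')=\sup_A|P(A)-P'(A)|$. We use two lower bounds on the budget:
\begin{equation}\label{eq_tv}
\mu(P,P')\ge\sqrt{2\pi}\,\TV(P,P'),\qquad\mu(P^{\otimes j},P'^{\otimes j})\ge2\sqrt j\,\TV(P,P').
\end{equation}
The first holds because $\phi\le1/\sqrt{2\pi}$. For the second we use Blackwell's theorem, in the form given by \citet{dong2022}: a pair of laws with budget $\mu$ is the image of $(N(0,1),N(\mu,1))$ under a Markov kernel. The Hellinger affinity $\int\sqrt{dP\,dP'}$ does not decrease under Markov kernels, so such a pair has affinity at least $e^{-\mu^2/8}$. On the other hand, the affinity is multiplicative over products and is at most $\sqrt{1-\TV^2}\le e^{-\TV^2/2}$. The second bound follows.

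\subsubsection{Doubling a convex body}

Let $C\subset X_K^n$ be a compact convex set with nonempty interior, contained in an open hemisphere if $K>0$. For an interior point $x$ and for $y\in C$, define
\[
d^*(y)=\min_{p\in\partial C}\{d(x,p)+d(p,y)\}\ge d(x,y),
\]
and
\[
I_+=\int_Ce^{-d(x,y)^2/(2\sigma^2)}\,d\nu(y),\qquad I_-=\int_Ce^{-d^*(y)^2/(2\sigma^2)}\,d\nu(y)\le I_+.
\]

\begin{lemma}\label{lem_double}
Suppose $2d(x,\partial C)\le\Delta$ and $T<(I_+-I_-)/(I_++I_-)$. Then there is a smooth compact $n$-manifold with sectional curvature at least $K$, containing points $\eta,\eta'$ with $d(\eta,\eta')\le\Delta$ and $\TV(P_\eta,P_{\eta'})>T$.
\end{lemma}

\begin{proof}
Embed $X_K^n$ as a totally geodesic hyperplane of $X_K^{n+1}$. Use Euclidean, Beltrami--Klein or gnomonic coordinates $(y,w)\in\R^n\times\R$, according to the sign of $K$, on a chart containing $C$. We choose them so that $X_K^n$ is $\{w=0\}$ and $w\mapsto-w$ is an isometry. In these coordinates geodesics are straight lines.

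The quantities $I_\pm$ and $d(x,\partial C)$ are continuous in $x$, and in the convex body $C$ for the Hausdorff distance. After moving $x$ slightly toward $\partial C$, we may assume $2d(x,\partial C)<\Delta$. After mollifying the gauge function of $C$ about $x$, we may also assume that $C=\{F\le1\}$, with $F$ smooth and convex on $\R^n$ and $F(x)<1$. For small $\zeta>0$, let
\[
\m_\zeta=\{(y,w):F(y)+w^2/\zeta^2=1\},
\]
with the metric induced from $X_K^{n+1}$. This is a smooth hypersurface bounding a convex body, so its second fundamental form is semidefinite. By the Gauss equation, its sectional curvature is at least $K$.

The hypersurface consists of two sheets $y^\pm=(y,\pm\zeta h(y))$, $y\in C$, where $h=\sqrt{1-F}$. They meet along $\partial C\times\{0\}$. The function $h$ is continuous, nonnegative and concave, so its variation along any segment is at most $2\max h$. This has two consequences as $\zeta\to0$.

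First, $|\nabla h|$ is integrable on $C$. The volume density of each sheet is at most a constant times $1+|\nabla h|$, and it converges pointwise in the interior to the volume density of $C$. So it converges in $L^1$.

Second, a segment in $C$ lifts to a path on either sheet whose length exceeds that of the segment by at most $O(\zeta)$, uniformly. Conversely, a path in $\m_\zeta$ is at least as long as the ambient distance between its ends, and a path between the sheets meets $\partial C\times\{0\}$. Hence, uniformly in $y$,
\[
d_{\m_\zeta}(x^+,y^+)\to d(x,y),\qquad d_{\m_\zeta}(x^+,y^-)\to d^*(y).
\]

Take $\eta=x^+$ and $\eta'=x^-$. Their distance tends to $2d(x,\partial C)<\Delta$. The $P_\eta$-probability of the upper sheet tends to $I_+/(I_++I_-)$. By reflection, its $P_{\eta'}$-probability tends to $I_-/(I_++I_-)$. Any sufficiently small $\zeta$ proves the lemma.
\end{proof}

For a totally geodesic hyperplane $H$ of $X_K^n$, let $x^H$ be the reflection of $x$ in $H$. Then $d(x,p)=d(x^H,p)$ for $p\in H$. So if a family $\mathcal H$ of hyperplanes covers $\partial C$, the triangle inequality gives
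\begin{equation}\label{eq_reflect}
d^*(y)\ge\inf_{H\in\mathcal H}d(x^H,y).
\end{equation}

\subsubsection{Proof of part (i)}

\begin{proof}
By Theorem \ref{thm_main}, it suffices to show that $\liminf_{\Delta\to0}\mu_*/\Delta\ge\sqrt{\pi/2}\,m/\sigma^2$.

Fix a unit-speed geodesic $\gamma$ in $X_K^n$, and let $H_t$ be the hyperplane orthogonal to it at $\gamma(t)$. Take $0<s<\ell<D_K$. Consider the solid circular cone with apex $\gamma(0)$, axis $\gamma$ and half-angle $\alpha<\pi/2$. Let $C$ be its intersection with the two closed half-spaces bounded by $H_s$ and $H_\ell$ that contain $\gamma([s,\ell])$.

The set $C$ is convex. It is compact once $\alpha$ is small enough in terms of $\ell$, which we assume. If $K>0$, every point of $C$ projects onto the plane of the great circle $\gamma$ as a positive multiple of some $\gamma(t)$ with $s\le t\le\ell$. So $C$ lies in the open hemisphere centered at $\gamma((s+\ell)/2)$. Let $\mathcal H$ consist of $H_s$, $H_\ell$ and the hyperplanes tangent to the side of the cone.

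Put $o=\gamma(s)$, $\delta=\Delta/2$ and $x=\gamma(s+\delta)$. For small $\Delta$, the point $x$ is interior to $C$ and $2d(x,\partial C)\le\Delta$. Fix an interior point $y$ of $C$. For each $H\in\mathcal H\setminus\{H_s\}$, the points $o$ and $y$ lie strictly on the same side of $H$, so $d(o^H,y)>d(o,y)$. This gap is uniform in $H$ by compactness. The reflection of $x$ in $H_s$ is $\gamma(s-\delta)$, which tends to $o$. So \eqref{eq_reflect} gives
\[
d^*(y)\ge d(\gamma(s-\delta),y)\quad\text{for all sufficiently small }\delta.
\]
It follows that
\[
\liminf_{\Delta\to0}\frac{e^{-d(x,y)^2/(2\sigma^2)}-e^{-d^*(y)^2/(2\sigma^2)}}{\Delta}\ge\frac{\langle\log_oy,\dot\gamma(s)\rangle}{\sigma^2}\,e^{-d(o,y)^2/(2\sigma^2)}.
\]
The quotients on the left are nonnegative, so Fatou's lemma applies. Using also $I_++I_-\le2I_+$, we get
\[
\liminf_{\Delta\to0}\frac1\Delta\cdot\frac{I_+-I_-}{I_++I_-}\ge\frac{m_C}{2\sigma^2},\qquad
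m_C:=\frac{\int_C\langle\log_oy,\dot\gamma(s)\rangle\,e^{-d(o,y)^2/(2\sigma^2)}\,d\nu(y)}{\int_Ce^{-d(o,y)^2/(2\sigma^2)}\,d\nu(y)}.
\]
By Lemma \ref{lem_double} and \eqref{eq_tv}, $\liminf_{\Delta\to0}\mu_*/\Delta\ge\sqrt{\pi/2}\,m_C/\sigma^2$.

Now let $s\to0$. By dominated convergence, $m_C$ tends to the same ratio with $o$ at the apex. In polar coordinates at the apex, this ratio is the mean of $r\cos\theta$ for the weight $\sn_K(r)^{n-1}e^{-r^2/(2\sigma^2)}$, where $\theta\le\alpha$ is the angle to the axis and each ray is stopped at $H_\ell$. As $\alpha\to0$, the stopping radii tend uniformly to $\ell$, so the ratio tends to $\E[R\mid R\le\ell]$. As $\ell\to D_K$, this tends to $m$.
\end{proof}

\subsubsection{Examples with nonnegative curvature}

Part (ii) needs an estimate that is uniform in the dimension. We obtain it from cones of fixed angle, and then take products.

\begin{lemma}\label{lem_cone}
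Let $\sigma=1$, $k\ge2$ and $\Delta>0$. There is a compact $k$-manifold with nonnegative sectional curvature, containing points $\eta,\eta'$ with $d(\eta,\eta')\le\Delta$ and
\[
\TV(P_\eta,P_{\eta'})\ge\frac1{400}\min\{\Delta\sqrt k,1\}.
\]
\end{lemma}

\begin{proof}
For $y\in\R^k$, let $r=\|y\|$ and let $\theta$ be the angle between $y$ and $e_1$. Put $\alpha=\pi/4$, $s=\sqrt k/8$, $\delta=\Delta/2$, and
\[
C=\{y:\theta\le\alpha,\ y_1\ge s\},\qquad x=(s+\delta)e_1.
\]
This set is unbounded. However, for fixed $y$, the value $d^*(y)$ is the same for $C$ and for $C\cap\{y_1\le\ell\}$ once $\ell$ is large. By dominated convergence, the integrals $I_\pm$ of these truncations converge to those of $C$. So the conclusion of Lemma \ref{lem_double} holds for $C$.

For a supporting hyperplane $H$ and $y\in C$, we have $\|x^H-y\|^2=\|x-y\|^2+4d(x,H)d(y,H)$. If $H$ is tangent to the side of the cone, then $d(x,H)\ge s\sin\alpha$ and $d(y,H)\ge r\sin(\alpha-\theta)$. So \eqref{eq_reflect} gives
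\[
S(y):=d^*(y)^2-\|x-y\|^2\ge4\min\big\{\delta(y_1-s),\ sr\sin\alpha\,\sin(\alpha-\theta)\big\}.
\]
Let $B=\{y\in C:\theta\le(1-1/k)\alpha,\ r\ge\sqrt k/2\}$. On $B$ we have $y_1-s\ge\sqrt k/5$ and $\sin(\alpha-\theta)\ge(\sin\alpha)/k$. Therefore
\begin{equation}\label{eq_S}
S\ge4\min\Big\{\frac{\Delta\sqrt k}{10},\frac1{32}\Big\}\ge\frac18\min\{\Delta\sqrt k,1\}\quad\text{on }B.
\end{equation}

Let $Y$ have density $e^{-\|x-y\|^2/2}/I_+$ on $C$. The joint density of its coordinates $(r,\theta)$ is proportional to
\[
r^{k-1}e^{-r^2/2}\,(\sin\theta)^{k-2}\,e^{(s+\delta)r\cos\theta}\,\1\{r\cos\theta\ge s\},\qquad0\le\theta\le\alpha.
\]
For fixed $r$, this is $\theta^{k-2}$ times a nonincreasing function of $\theta$. Hence
\[
\Pr\big(\theta\le(1-1/k)\alpha\big)\ge(1-1/k)^{k-1}\ge1/e.
\]
For fixed $\theta$, it is the density of $\chi_k$ times a nondecreasing function of $r$. Hence, by the Chernoff bound,
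\[
\Pr(r\ge\sqrt k/2\mid\theta)\ge\Pr(\chi_k^2\ge k/4)\ge1-(e^{3/4}/4)^{k/2}>0.47.
\]
Together these give $\Pr(Y\in B)>1/6$. Finally, use $S\ge0$, the bound \eqref{eq_S}, and $1-e^{-t}\ge t/2$ on $[0,1]$:
\[
\frac{I_+-I_-}{I_++I_-}\ge\frac12\,\E\big[1-e^{-S(Y)/2}\big]\ge\frac1{384}\min\{\Delta\sqrt k,1\}.
\]
Lemma \ref{lem_double} completes the proof.
\end{proof}

\begin{lemma}\label{lem_product}
Let $\xi=\sqrt n\,\Delta/\sigma$. There is an $n$-manifold with nonnegative sectional curvature, containing points $\eta,\eta'$ with $d(\eta,\eta')\le\Delta$ and $\mu(P_\eta,P_{\eta'})\ge\min\{\xi,\sqrt\xi\}/400$.
\end{lemma}

\begin{proof}
By scaling we may take $\sigma=1$. If $\xi\le1$, apply Lemma \ref{lem_cone} with $k=n$, and then \eqref{eq_tv}. If $\xi>n/2$, use $\R^n$, where the budget is $\Delta=\xi/\sqrt n\ge\sqrt{\xi/2}$.

Suppose $1<\xi\le n/2$. Put $j=\lfloor\xi\rfloor\ge\xi/2$ and $k=\lfloor n/j\rfloor\ge\max\{2,n/(2j)\}$. Let $\m_0$ be the manifold of Lemma \ref{lem_cone} for dimension $k$ and sensitivity $\Delta/\sqrt j$. Since $\Delta\sqrt{k/j}\ge\xi/(\sqrt2\,j)\ge1/\sqrt2$, its two laws have total variation at least $1/(400\sqrt2)$.

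The product $\m_0^j\times\R^{n-jk}$ has nonnegative sectional curvature. Use the same pair of footprints in each copy of $\m_0$, and the origin in the Euclidean factor. The two resulting footprints are at distance at most $\Delta$. Squared distances add over factors, so the Riemannian Gaussian laws are products. By \eqref{eq_tv}, their budget is at least $2\sqrt j/(400\sqrt2)\ge\sqrt\xi/400$.
\end{proof}

\subsubsection{Examples with negative curvature}

\begin{lemma}\label{lem_neck}
Let $K=-\kappa^2$ with $\kappa>0$. Put $\delta=\Delta/2$ and $w(t)=\cosh^{n-1}(\kappa t)\,e^{-t^2/(2\sigma^2)}$. Then, already over manifolds with sectional curvature at least $K$,
\[
\mu_*\ge\rho(\Lambda),\qquad\Lambda:=\log\frac{\int_0^\infty e^{\delta t/\sigma^2}w(t)\,dt}{\int_0^\infty e^{-\delta t/\sigma^2}w(t)\,dt}.
\]
\end{lemma}

\begin{proof}
Let $(\mathbb T,g_0)$ be a flat torus of dimension $n-1$. Give $\R\times\mathbb T$ the complete metric $dt^2+\zeta^2\cosh^2(\kappa t)\,g_0$. Its sectional curvatures lie between $-\kappa^2$ and $-\kappa^2\tanh^2(\kappa t)$. Fix $p\in\mathbb T$. The points $\eta_\pm=(\pm\delta,p)$ are at distance $\Delta$, and
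\[
|t-\delta|\le d(\eta_+,(t,p'))\le|t-\delta|+\zeta\cosh(\kappa\delta)\operatorname{diam}\mathbb T.
\]
By dominated convergence, as $\zeta\to0$, the density of $t$ under $P_{\eta_+}$ converges in $L^1$ to the density proportional to $e^{\delta t/\sigma^2}w(t)$ on $\R$. Thus $P_{\eta_+}(t>0)\to e^\Lambda/(1+e^\Lambda)$. By reflection, $P_{\eta_-}(t>0)=1-P_{\eta_+}(t>0)$. The set $\{t>0\}$ gives the bound.
\end{proof}

\subsubsection{Proof of parts (ii) and (iii)}

\begin{proof}[Proof of (ii)]
We have $\mu_*\le\bar\mu\le\rho(\beta)+\Delta/\sigma$ and $\rho(\beta)\asymp\min\{\beta,\sqrt\beta\}$. Since $K\le0$, Euclidean space is admissible, and it gives $\mu_*\ge\Delta/\sigma$. It remains to show that $\mu_*\ge c\min\{\beta,\sqrt\beta\}$ for a universal $c>0$. Write $K=-\kappa^2$ with $\kappa\ge0$, and put $a=(n-1)\kappa\sigma^2$. Note that $a^2=(n-1)\sigma^2\cdot\kappa a$.

If $\kappa a\le2$, then $a\le\sigma\sqrt{2n}$. By \eqref{eq_mbounds}, $m\le3\sigma\sqrt n$, so $\beta\le3\sqrt n\,\Delta/\sigma$. Lemma \ref{lem_product} gives the claim.

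If $\kappa a>2$, then $a^2\ge2(n-1)\sigma^2\ge n\sigma^2$, so $m\le2a$. For the weight in Lemma \ref{lem_neck},
\[
\sigma^2(\log w)'(t)=a\tanh(\kappa t)-t.
\]
This function is concave on $[0,\infty)$ and vanishes at $0$. It is positive at $a/2$, because $\tanh1>1/2$. So $w$ is nondecreasing on $[0,a/2]$. The probability density proportional to $w$ on $(0,\infty)$ therefore has mean at least $a/4$. Jensen's inequality in the numerator of $\Lambda$, and $e^{-\delta t/\sigma^2}\le1$ in the denominator, give $\Lambda\ge\delta a/(4\sigma^2)\ge\beta/16$. Hence $\mu_*\ge\rho(\beta/16)$, which proves the claim.
\end{proof}

\begin{proof}[Proof of (iii)]
By \eqref{eq_mbounds} and \eqref{eq_main}, $\limsup_{\sigma\to\infty}\bar\mu\le\rho((n-1)\kappa\Delta)$.

For the lower bound, expand $\cosh^{n-1}(\kappa t)$ by the binomial theorem, and put $a_i=(n-1-2i)\kappa$ for $0\le i\le n-1$. The density proportional to $e^{\delta t/\sigma^2}w(t)$ on $\R$ is a mixture of the laws $N(\delta+a_i\sigma^2,\sigma^2)$, with weights proportional to
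\[
\binom{n-1}{i}\exp\{a_i\delta+a_i^2\sigma^2/2\}.
\]
As $\sigma\to\infty$, only the components $i=0$ and $i=n-1$ keep positive weight. They concentrate on $\{t>0\}$ and $\{t<0\}$ respectively, and their weights have ratio $e^{(n-1)\kappa\Delta}$. So $\Lambda\to(n-1)\kappa\Delta$. The result follows from $\rho(\Lambda)\le\mu_*\le\bar\mu$.
\end{proof}

Every manifold used in these lower bounds has sectional curvature at least $K$. This proves the last assertion of Theorem \ref{thm_sharp}.

\subsection{Theorem \ref{thm_rank1}}\label{app_rank1}

\begin{proof}
Let $Y\sim P_\eta$ and write $\log_\eta Y=r\Theta$. By \eqref{eq_J}, the direction $\Theta$ is uniform and independent of $r$, and $\E r=b_n\tau$. By \eqref{eq_euler}, the function $r^{1-n}J(r)\1\{r<D\}$ is log-concave in $r^2$. Lemma \ref{lem_cx}(a) with $k=n$ gives $r\cx\tau\chi_n$. The same function is nonconstant. It is nonincreasing if $K>0$ and increasing if $K<0$. This gives $\tau<\sigma$ in the compact case and $\tau>\sigma$ otherwise.

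Let $v\in T_\eta\m$ be a unit vector and $W=r\langle\Theta,v\rangle$. Take $\chi_n$ independent of $\Theta$. Conditioning on $\Theta$ shows that
\[
W\cx\tau\chi_n\langle\Theta,v\rangle,
\]
and the right side has the law of $\tau N$. Also, $W$ is symmetric. Apply Lemma \ref{lem_cx}(d) to $\pm W$: if $P_\eta(A)=\bP(z)$, then $|\Cov(\1_A,W)|\le\tau\phi(z)$. A symmetric space has bounded curvature, so Lemma \ref{lem_deriv} applies. It shows that $\eta\mapsto\Phi^{-1}(P_\eta(A))$ is $(\tau/\sigma^2)$-Lipschitz. This is the privacy guarantee.

For optimality, fix $\eta$ and $v$. Let $\gamma(t)=\exp_\eta(tv)$ and $A=\{y:\langle\log_\eta y,v\rangle>0\}$. Then $P_\eta(A)=1/2$, and
\[
\Cov(\1_A,W)=\E r\cdot\E\langle\Theta,v\rangle_+=\tau\,\E\chi_n\cdot\E\langle\Theta,v\rangle_+=\tau\,\E N_+=\tau\phi(0).
\]
By Lemma \ref{lem_deriv}, the derivative of $\Phi^{-1}(P_{\gamma(t)}(A))$ at $t=0$ equals $\tau/\sigma^2$. Hence $\mu(P_\eta,P_{\gamma(t)})/d(\eta,\gamma(t))\to\tau/\sigma^2$ as $t\to0$.
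\end{proof}

\end{document}
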